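# A short identifiability proof for low rank and jointly sparse signals

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a rank $r$ matrix $\mathbf X$ with at most $k$ nonzero rows, whose columns are grouped into clusters that each have rank $r$. Every column is observed without noise through a common matrix $\Phi$ and a second matrix that depends on its cluster. Biswas, Dasgupta, Mudumbai and Jacob gave spark conditions under which these observations determine $\mathbf X$. Their proof estimates the row subspace and then invokes the uniqueness theorem for multiple measurement vectors (MMV). We give a proof of a few lines that uses neither. It shows that no other matrix with at most $k$ nonzero rows fits the data if $\operatorname{spark}(\Phi)>k$ and the stack $\mathbf D$ of all the measurement matrices has $\operatorname{spark}(\mathbf D)>2k-r+1$. The last inequality was originally printed in non-strict form. We show that, with the usual definition of spark, the guarantee is false at equality, so the strict form cannot be improved.

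*Index terms:* Low rank, joint sparsity, spark, identifiability

## I. INTRODUCTION

Signals with known structure can often be determined from far fewer measurements than their dimension suggests. Dynamic MRI is a prominent example. When the frames of an image series are arranged as columns, the resulting matrix is often modeled as low rank [2] and, in a suitable transform domain, as having few nonzero rows. Two-step methods exploit this by learning a temporal basis from measurements shared by all the frames, and then fitting its coefficients to the full data.

Biswas, Dasgupta, Mudumbai and Jacob [1], building on [3], found sufficient conditions for such a scheme to identify the matrix. Their main guarantee is the combination of Theorems III.1 and IV.1 of [1], and its proof has three stages. A singular value decomposition and a Gram matrix square root first produce a factorization $\mathbf X=\mathbf P\mathbf Q$. The factor $\mathbf Q$ is then cancelled from each cluster by a pseudo-inverse. Finally, the MMV uniqueness theorem of Chen and Huo [4] is cited to identify $\mathbf P$.

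In this paper we replace these stages by one argument. The common measurements force any jointly sparse competitor to have the form $\mathbf M\mathbf X$, where $\mathbf M$ has at most $k$ nonzero rows. The full set of measurements then forces $\mathbf M$ to fix each vector of an echelon basis of the column space of $\mathbf X$. The only tools are a left inverse and Gaussian elimination. We also correct the condition $\operatorname{spark}(\mathbf D)\ge 2k-r+1$ printed in [1], which must be strict, as it is in [4]. Our subject is noiseless identifiability. The restricted isometry estimates of [1] play no part in that result, and we do not revisit them.

We next relate the argument to earlier work. The MMV bound has its roots in array processing [5], and Davies and Eldar proved that it is necessary in the worst case [6]. The sufficiency proofs known to us count dimensions. The shortest published one we know is due to Roth and Vontobel [7, Lemma 1 and Theorem 2], in the language of interleaved codes. They introduce the overlap of the supports of two solutions, use it to bound both the support and the rank of the difference, and apply the Singleton bound [8] to that difference. Substituting their proof into [1] still leaves the first two stages in place. Our argument dispenses with those stages, the overlap and the rank estimate.

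One ingredient is classical: an $r$-dimensional space supported on $k$ coordinates is spanned by vectors with at most $k-r+1$ nonzero entries. This fact underlies the Singleton bound. Such vectors are used in [7, Lemma 3] to analyze a Reed–Solomon decoder, and the same count appears in compressive MUSIC [9, Theorem 4.1]. Our contribution is to test the map $\mathbf M$ on these vectors, which settles the whole clustered problem at once.

## II. PRELIMINARIES AND OBJECTIVE

We write $\|\mathbf x\|_0$ for the number of nonzero entries of $\mathbf x$, and call a matrix *jointly $k$-sparse* if at most $k$ of its rows are nonzero. The spark of a matrix $\mathbf B$ is the size of its smallest linearly dependent set of columns, or $\infty$ if there is none. Thus $\mathbf B\mathbf x=\mathbf 0$ and $\|\mathbf x\|_0<\operatorname{spark}(\mathbf B)$ together imply $\mathbf x=\mathbf 0$.

### A. Signal Model & Assumptions

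Fix integers $1\le r\le k\le n$ and a partition of $\{1,\dots,N\}$ into clusters $\mathcal I_1,\dots,\mathcal I_s$. For a matrix with $N$ columns, the subscript $i$ selects the columns in $\mathcal I_i$. We use the model of [1], without requiring $r\ll k$.

**Standing Assumption:** The signal $\mathbf X\in\mathbb C^{n\times N}$ satisfies three conditions.

1. $\mathbf X$ is jointly $k$-sparse.
2. $\operatorname{rank}(\mathbf X)=r$.
3. $\operatorname{rank}(\mathbf X_i)=r$ for $i=1,\dots,s$.

We denote the column space of $\mathbf X$ by $\mathcal U$. The third condition says that every cluster spans $\mathcal U$.

### B. Two-step recovery scheme

With $\Phi\in\mathbb C^{t\times n}$ shared by all the clusters, the measurements are

$$\mathbf Y_i=\mathbf D_i\mathbf X_i,\qquad \mathbf D_i=\begin{bmatrix}\Phi\\ \mathbf A_i\end{bmatrix},\qquad i=1,\dots,s. \tag{1}$$

The $\mathbf A_i$ may have different numbers of rows. We set

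$$\mathbf Z=\Phi\mathbf X,\qquad \mathbf D=\begin{bmatrix}\mathbf D_1\\ \vdots\\ \mathbf D_s\end{bmatrix}. \tag{2}$$

Step 1 selects $\mathbf Q\in\mathbb C^{r\times N}$ with

$$\mathbf Q^H\mathbf Q=\mathbf Z^H\mathbf Z, \tag{3}$$

which is possible since $\operatorname{rank}(\mathbf Z)\le r$. Step 2 seeks a jointly $k$-sparse $\mathbf P\in\mathbb C^{n\times r}$ with

$$\mathbf D_i\mathbf P\mathbf Q_i=\mathbf Y_i,\qquad i=1,\dots,s, \tag{4}$$

and returns $\mathbf P\mathbf Q$.

## III. SUFFICIENT CONDITIONS FOR SUBSPACE ESTIMATION (STEP 1)

The proof of the main theorem does not use this section. We include it so that the guarantees of [1] on the output of Step 1 are also covered.

*Theorem III.1.* Let the standing assumption hold. If $\operatorname{spark}(\Phi)>k$, then $\operatorname{rank}(\mathbf Z)=r$. Whenever $\operatorname{rank}(\mathbf Z)=r$, every $\mathbf Q$ satisfying (3) admits a jointly $k$-sparse $\mathbf P$ with $\mathbf X=\mathbf P\mathbf Q$, and $\mathbf P$, $\mathbf Q$ and all the $\mathbf Q_i$ have rank $r$.

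The proof, in the appendix, compares null spaces. The first assertion is standard (see, e.g., [10, Proposition 1]). In [1] the existence of $\mathbf P$ is stated before any condition is placed on $\Phi$. It does require $\operatorname{rank}(\mathbf Z)=r$, because $\mathbf X=\mathbf P\mathbf Q$ and (3) force this rank.

Generically, $r$ common measurements per column are enough for Step 1.

*Theorem III.2.* In the following, "almost all" refers to Lebesgue measure.

- (a) If $\operatorname{rank}(\mathbf X)=r$ and $t\ge r$, then $\operatorname{rank}(\mathbf Z)=r$ for almost all $\Phi\in\mathbb C^{t\times n}$.
- (b) Suppose every cluster has at least $r$ columns. Let $S$ be a set of $k$ indices such that the corresponding columns of $\Phi$ have rank at least $r$. Then, for almost all pairs of a $\mathbf P\in\mathbb C^{n\times r}$ supported on the rows $S$ and a $\mathbf Q\in\mathbb C^{r\times N}$, the matrix $\mathbf X=\mathbf P\mathbf Q$ satisfies the standing assumption and $\operatorname{rank}(\mathbf Z)=r$.

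The form of (b) given in [1] is the case $k=n$. The proof in the appendix is the polynomial argument of [1].

## IV. SUFFICIENT CONDITIONS FOR SUBSPACE AWARE RECOVERY (STEP 2)

We now state the main result. Part (a) is the overall identifiability guarantee, and part (b) is the guarantee for Step 2 with a known row subspace.

*Theorem IV.1.* Let the standing assumption hold, and let

$$\operatorname{spark}(\mathbf D)>2k-r+1. \tag{5}$$

- (a) If $\operatorname{spark}(\Phi)>k$, then $\mathbf X$ is the only jointly $k$-sparse matrix, of any rank, that produces the measurements (1).
- (b) For any $\Phi$, if $\mathbf X=\mathbf P\mathbf Q$ with $\mathbf Q\in\mathbb C^{r\times N}$, then $\mathbf P$ is the only jointly $k$-sparse solution of (4).

*Proof.* (a) Let $\mathbf X'$ be jointly $k$-sparse with the same measurements as $\mathbf X$. The columns of $\Phi$ indexed by the nonzero rows of $\mathbf X'$ are independent, so this submatrix has a left inverse. Padding that inverse with zero rows gives a jointly $k$-sparse $\mathbf L$ with $\mathbf X'=\mathbf L\Phi\mathbf X'=\mathbf L\Phi\mathbf X$. With $\mathbf M=\mathbf L\Phi$, we have

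$$\mathbf X'=\mathbf M\mathbf X,\qquad \mathbf M\ \text{jointly }k\text{-sparse}. \tag{6}$$

Equality of the measurements now reads $\mathbf D_i(\mathbf I-\mathbf M)\mathbf X_i=\mathbf 0$. Since every cluster spans $\mathcal U$,

$$\mathbf D(\mathbf x-\mathbf M\mathbf x)=\mathbf 0\qquad\text{for all }\mathbf x\in\mathcal U. \tag{7}$$

Take a basis of $\mathcal U$ in reduced echelon form. Each basis vector $\mathbf x$ is supported on the nonzero rows of $\mathbf X$ and vanishes on $r-1$ of them, namely the pivots of the other basis vectors. Hence

$$\|\mathbf x-\mathbf M\mathbf x\|_0\le (k-r+1)+k<\operatorname{spark}(\mathbf D). \tag{8}$$

By (7) and (8), $\mathbf M$ fixes a basis of $\mathcal U$. Therefore $\mathbf X'=\mathbf M\mathbf X=\mathbf X$.

(b) Both factors have rank $r$, since $\mathbf X$ does. Thus $\mathbf P$ has the same zero rows as $\mathbf X$, solves (4), and has a left inverse $\mathbf P^\dagger$. If $\mathbf P'$ is any jointly $k$-sparse solution, then $\mathbf X'=\mathbf P'\mathbf Q$ has the same measurements as $\mathbf X$ and satisfies (6) with $\mathbf M=\mathbf P'\mathbf P^\dagger$. The argument following (6) gives $\mathbf P'\mathbf Q=\mathbf P\mathbf Q$, so $\mathbf P'=\mathbf P$. $\square$

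Theorems III.1 and IV.1(b) show that, under the standing assumption and (5), the two-step scheme returns $\mathbf X$ whenever $\operatorname{rank}(\mathbf Z)=r$. This covers both the condition $\operatorname{spark}(\Phi)>k$ and the generic settings of Theorem III.2.

The MMV theorem on which [1] relies is now a consequence. It is part (a) with $s=1$ and $\mathbf D=\Phi$, in which case (5) already implies $\operatorname{spark}(\Phi)>k$.

### A. The spark required for unique identifiability

Condition (5) says that every set of at most $2k-r+1$ columns of $\mathbf D$ is independent. It is the condition of [4], and it follows from the bound $\operatorname{spark}(\mathbf D)\ge 2k+1$ quoted in the introduction of [1].

Theorem IV.1 of [1] is printed with $\operatorname{spark}(\mathbf D)\ge 2k-r+1$. If spark is read there as the Kruskal rank (the largest $q$ such that any $q$ columns are independent), this is (5). With the usual definition it also admits the case of equality. The next result shows that the guarantee is false in that case, but that it survives for almost all coefficient matrices when $r<k$.

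*Theorem IV.2.* Let $\operatorname{spark}(\mathbf D)=2k-r+1$, and let $\mathbf Q\in\mathbb C^{r\times N}$ have $\operatorname{rank}(\mathbf Q_i)=r$ for all $i$.

- (a) There are distinct matrices $\mathbf P\mathbf Q$ and $\mathbf P'\mathbf Q$ that satisfy the standing assumption and have the same measurements.
- (b) Let $r<k$, and fix a set $S$ of $k$ rows. For almost all $\mathbf P$ supported on $S$, the equations (4) generated by $\mathbf X=\mathbf P\mathbf Q$ have no other jointly $k$-sparse solution.

The proof is in the appendix. Part (a) adapts the construction of Davies and Eldar [6, Theorem 2]. Part (b) is the familiar argument for generic uniqueness (see [5] and the discussion in [6, Section III]).

The two matrices in (a) have the same row space, so no choice of basis in Step 1 removes the ambiguity. Nor does the condition on $\Phi$. For $n\ge 2k-r+1$, take a Vandermonde matrix with $2k-r$ rows and $n$ distinct nodes, let $\Phi$ be its first $k$ rows, and distribute the others among the $\mathbf A_i$. Then $\operatorname{spark}(\Phi)=k+1$ and $\operatorname{spark}(\mathbf D)=2k-r+1$.

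## V. NUMERICAL ILLUSTRATION OF THE SUFFICIENT CONDITIONS

The threshold can be seen in an example small enough to check by hand. Let $n=6$, $k=3$ and $r=2$, with clusters $\{1,2\}$ and $\{3,4\}$. Write $\mathbf v_m=(0^m,1^m,\dots,5^m)$, where $0^0=1$. Let $\Phi$ have rows $\mathbf v_0,\mathbf v_1,\mathbf v_2$, so that $\operatorname{spark}(\Phi)=4>k$. Put

$$\mathbf p=(1,-4,0,0,0,0)^T,\qquad \mathbf p'=(0,0,-6,4,-1,0)^T,\qquad \mathbf e=(0,0,1,0,0,0)^T.$$

Both $\mathbf X=[\mathbf p\ \ \mathbf e\ \ \mathbf p\ \ \mathbf e]$ and $\mathbf X'=[\mathbf p'\ \ \mathbf e\ \ \mathbf p'\ \ \mathbf e]$ satisfy the standing assumption.

1. If $\mathbf A_1=\mathbf A_2=\mathbf v_3$, then $\operatorname{spark}(\mathbf D)=5=2k-r+1$. Here $\mathbf D_i\mathbf p=\mathbf D_i\mathbf p'=(-3,-4,-4,-4)^T$, so $\mathbf X$ and $\mathbf X'$ cannot be distinguished.
2. If $\mathbf A_1=\mathbf v_3$ and $\mathbf A_2=\mathbf v_4$, then $\operatorname{spark}(\mathbf D)=6$ and Theorem IV.1 applies, although each column still receives only four measurements. In particular, $\mathbf v_4\mathbf p=-4$ while $\mathbf v_4\mathbf p'=-28$.

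## VI. CONCLUSION

We gave a direct proof that a jointly $k$-sparse matrix of rank $r$, with clusters of rank $r$, is determined by its noiseless measurements when $\operatorname{spark}(\Phi)>k$ and $\operatorname{spark}(\mathbf D)>2k-r+1$. The proof writes a competitor as a linear image of the signal and tests that map on an echelon basis. It needs no subspace estimate and no prior uniqueness theorem, and the bound on $\operatorname{spark}(\mathbf D)$ cannot be lowered.

## VII. APPENDIX A: PROOFS

### A. Proof of Theorem III.1

*Proof.* Clearly $\ker\mathbf X\subseteq\ker\mathbf Z$, with equality exactly when $\operatorname{rank}(\mathbf Z)=r$. If $\mathbf Z\mathbf w=\mathbf 0$, then $\mathbf X\mathbf w$ is a null vector of $\Phi$ with at most $k$ nonzero entries. So $\operatorname{spark}(\Phi)>k$ gives equality.

Now let $\operatorname{rank}(\mathbf Z)=r$. By (3), $\|\mathbf Q\mathbf w\|_2=\|\mathbf Z\mathbf w\|_2$ for all $\mathbf w$, so $\ker\mathbf Q=\ker\mathbf X$. The $r$ rows of $\mathbf Q$ are therefore a basis of the row space of $\mathbf X$. Expanding the rows of $\mathbf X$ in this basis gives $\mathbf X=\mathbf P\mathbf Q$, where zero rows of $\mathbf X$ give zero rows of $\mathbf P$. Since $\mathbf X_i=\mathbf P\mathbf Q_i$ has rank $r$, so do $\mathbf P$ and $\mathbf Q_i$. $\square$

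### B. Proof of Theorem III.2

*Proof.* We use the fact that the zero set of a nonzero polynomial has measure zero.

(a) Write $\mathbf X=\mathbf P\mathbf Q$ with $\mathbf P\in\mathbb C^{n\times r}$ and $\mathbf Q\in\mathbb C^{r\times N}$, and let $\Phi_0$ be the first $r$ rows of $\Phi$. The polynomial $\det(\Phi_0\mathbf P)$ is nonzero at $\Phi_0=\mathbf P^H$. Wherever it is nonzero, $\Phi\mathbf X$ has rank $r$.

(b) Choose an invertible $r\times r$ submatrix of $\Phi$ with columns in $S$, and let $\Phi_0$ be the $r$ rows of $\Phi$ that contain it. The polynomial $\det(\Phi_0\mathbf P)$ is nonzero when $\mathbf P$ consists of the coordinate vectors that select those columns. A fixed $r\times r$ minor of each $\mathbf Q_i$ is also a nonzero polynomial. Outside the zero sets of these polynomials, every $\Phi\mathbf P\mathbf Q_i$ has rank $r$. Hence so do $\mathbf X_i$, $\mathbf X$ and $\mathbf Z$, and $\mathbf X$ is supported on $S$. $\square$

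### C. Proof of Theorem IV.2

*Proof.* (a) Let $\mathbf D\mathbf z=\mathbf 0$ with $\|\mathbf z\|_0=2k-r+1$. Split the support of $\mathbf z$ into sets $S_1,S_2,S_3$ of sizes $k-r+1$, $k-r+1$ and $r-1$. Let $\mathbf u$ agree with $\mathbf z$ on $S_1$ and vanish elsewhere, and let $\mathbf E$ consist of the coordinate vectors indexed by $S_3$. Put

$$\mathbf P=[\,\mathbf u\ \ \ \mathbf E\,],\qquad \mathbf P'=[\,\mathbf u-\mathbf z\ \ \ \mathbf E\,].$$

These matrices are distinct and $\mathbf D\mathbf P=\mathbf D\mathbf P'$. Their nonzero rows are $S_1\cup S_3$ and $S_2\cup S_3$, each of size $k$. Both have rank $r$, since their first columns have nonzero entries outside $S_3$. As every $\mathbf Q_i$ has full row rank, $\mathbf P\mathbf Q$ and $\mathbf P'\mathbf Q$ have the stated properties.

(b) Since $r<k$, any $k+1$ columns of $\mathbf D$ are independent. For each set $T\ne S$ of $k$ indices, consider the vectors $\mathbf p$ supported on $S$ for which $\mathbf D\mathbf p$ lies in the span of the columns of $\mathbf D$ indexed by $T$. They form a proper subspace of the vectors supported on $S$, because the coordinate vector of any $j\in S\setminus T$ is excluded. For almost all $\mathbf P$, the first column of $\mathbf P$ avoids these finitely many subspaces.

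Fix such a $\mathbf P$, and let $\mathbf P'$ be a solution of (4) supported on a set $T$ of $k$ rows. The $\mathbf Q_i$ have full row rank, so $\mathbf D\mathbf P'=\mathbf D\mathbf P$. The first column of this identity forces $T=S$. Each column of $\mathbf P-\mathbf P'$ is then a null vector of $\mathbf D$ with at most $k$ nonzero entries, and so vanishes. $\square$

## REFERENCES

[1] S. Biswas, S. Dasgupta, R. Mudumbai, and M. Jacob, "Subspace aware recovery of low rank and jointly sparse signals," *IEEE Trans. Comput. Imaging*, vol. 3, no. 1, pp. 22–35, 2017.

[2] Z.-P. Liang, "Spatiotemporal imaging with partially separable functions," in *Proc. IEEE ISBI*, 2007, pp. 988–991.

[3] S. Biswas, S. Poddar, S. Dasgupta, R. Mudumbai, and M. Jacob, "Two step recovery of jointly sparse and low-rank matrices: Theoretical guarantees," in *Proc. IEEE ISBI*, 2015, pp. 914–917.

[4] J. Chen and X. Huo, "Theoretical results on sparse representations of multiple-measurement vectors," *IEEE Trans. Signal Process.*, vol. 54, no. 12, pp. 4634–4643, 2006.

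[5] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. Acoust., Speech, Signal Process.*, vol. 37, no. 7, pp. 996–1000, 1989.

[6] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inf. Theory*, vol. 58, no. 2, pp. 1135–1146, 2012.

[7] R. M. Roth and P. O. Vontobel, "Coding for combined block–symbol error correction," *IEEE Trans. Inf. Theory*, vol. 60, 2014; arXiv:1302.1931.

[8] R. C. Singleton, "Maximum distance $q$-nary codes," *IEEE Trans. Inf. Theory*, vol. 10, no. 2, pp. 116–118, 1964.

[9] J. M. Kim, O. K. Lee, and J. C. Ye, "Compressive MUSIC: A missing link between compressive sensing and array signal processing," arXiv:1004.4398, 2010.

[10] A. Petrosyan, H. Tran, and C. Webster, "Reconstruction of jointly sparse vectors via manifold optimization," arXiv:1811.08778, 2018.
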